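\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[authoryear,round]{natbib}

\def\s{{\bm{s}}}
\def\w{{\bm{w}}}
\def\y{{\bm{y}}}
\def\cD{{\mathcal{D}}}
\def\cQ{{\mathcal{Q}}}
\def\cS{{\mathcal{S}}}
\def\cV{{\mathcal{V}}}
\def\cY{{\mathcal{Y}}}
\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\KL{{\mathrm{KL}}}
\def\ar{{\mathrm{AR}}}
\def\mm{{\mathrm{MM}}}
\def\ones{{\mathbf{1}}}
\def\Ahat{{\widehat{A}}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\title{On the Necessity of Teacher Forcing\\ for Autoregressive Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive language models are fitted on ground-truth prefixes but generate
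from their own. \citet{blondel2026} showed that two losses meant to close this
gap, which use greedy decoding or sampling in place of the log-partition
function, are unbounded below. Would a better decoder, a better estimator, or a
loss of a different shape succeed? We give a characterization in each case.
First, a decoder can yield a risk that is bounded below if and only if, whatever
the logits, the prefixes it visits can be coupled to contain a sample from the
data. Beam search, best-of-$k$ and importance sampling therefore fail on every
data distribution. Second, an arbitrary estimator using $k$ forward passes must
inflate the scores by a factor that we determine exactly. For vocabulary size $V$
and length $T$, this factor lies between $V^{T-1}/k^2$ and $1+V^{T-1}/k^2$.
Third, any loss that can be descended to the data-generating logits in every
well-specified affine model is, almost everywhere, a sum of proper token-level
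losses on ground-truth prefixes. We also prove that moment matching converges
globally in function space, and that one linear constraint on the logits can make
it unstable.
\end{abstract}

\section{Introduction}

Supervised training of an autoregressive (AR) model almost always relies on
\textbf{teacher forcing} \citep{williams1989}: the model is evaluated only at
prefixes of the training sequence. During generation it reaches other prefixes,
about which the loss was silent. This discrepancy, called \textbf{exposure bias}
\citep{bengio2015,ranzato2016}, motivates objectives that take decoding into
account.

\citet{blondel2026} recently examined two such objectives. They start from the
perceptron loss \citep{collins2002} and from the log-likelihood of an
energy-based model, and replace the intractable term with a value computed by
greedy decoding or by sampling. Using examples with two steps, two tokens and one
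target sequence, they prove that both losses are nonconvex and \textbf{unbounded
below}. They suggest that other losses of this kind are also pathological, and
that teacher forcing may be all one needs. Their results leave open what happens
with wider searches, with debiased estimators, after averaging over a data
distribution, and with losses of any other form.

How much room is there for an alternative to teacher forcing? Our contributions
are as follows.
\begin{itemize}[itemsep=6pt]
\item After fixing the setting (Section~\ref{sec:background}), we extend the
unboundedness theorem from two decoders to \textbf{all decoders and all data
distributions}, through a necessary and sufficient condition
(Section~\ref{sec:decoders}).

\item We then allow \textbf{arbitrary randomized estimators} with $k$ forward
passes, and find the exact price of a loss that is bounded below
(Section~\ref{sec:estimators}). Without inflating the scores, all $V^{T-1}$
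passes are needed. With inflation by a fixed factor larger than one,
$\Theta(V^{(T-1)/2})$ passes are necessary and sufficient.

\item We next allow \textbf{arbitrary losses}. We show that a loss whose risk has
no barrier on any well-specified one-parameter model is a teacher forcing loss
almost everywhere, and everywhere if it is continuous
(Section~\ref{sec:losses}).

\item Finally, we strengthen the descent property of the \textbf{moment matching
direction} to global convergence in function space. We show that neither this
direction nor any other continuous decoding-aware direction has such a guarantee
in parameter space (Section~\ref{sec:directions}).
\end{itemize}

\paragraph{Notation.}
The prompt is fixed and omitted. We write $\cV\coloneqq\{1,\dots,V\}$ and
$\cY\coloneqq\cV^T$, with $V,T\ge2$. The set of prefixes is
$\cS\coloneqq\bigcup_{t=0}^{T-1}\cV^t$. The empty prefix is $\varnothing$ and
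$\oplus$ is concatenation. The elements of $\cS_T\coloneqq\cV^{T-1}$ are the
\textbf{final prefixes}, and their number is
\[
N\coloneqq V^{T-1}.
\]
The \textbf{path} of $\y\in\cY$ is the set $\{\y_{<1},\dots,\y_{<T}\}$, where
$\y_{<t}\coloneqq(y_1,\dots,y_{t-1})$. For a measure $m$ on $\cY$, $m(\s)$ is the
mass of the sequences that begin with $\s$. Logits belong to
$\cQ\coloneqq\RR^{\cS\times\cV}$. Norms without a subscript are Euclidean, and
$x_+\coloneqq\max(x,0)$.

\section{Background}
\label{sec:background}

This section recalls AR models and the results of \citet{blondel2026} that we
improve.

\subsection{Autoregressive models}

Logits $q\in\cQ$ define next-token and sequence distributions by
\[
\pi_q(a|\s)\coloneqq\frac{\exp q(\s,a)}{\sum_{b\in\cV}\exp q(\s,b)},
\qquad
p_q(\y)\coloneqq\prod_{t=1}^T\pi_q(y_t|\y_{<t}).
\]
Every distribution with full support equals $p_q$ for some $q$. Let
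$\phi(\y)\in\cQ$ be the indicator of the $T$ pairs $(\y_{<t},y_t)$. The score of
$\y$ is
\[
R_q(\y)\coloneqq\langle q,\phi(\y)\rangle=\sum_{t=1}^Tq(\y_{<t},y_t).
\]

\paragraph{Losses and risks.}
A \textbf{loss} is any real-valued function $(q,\y)\mapsto L_q(\y)$. Its
\textbf{risk} under a data distribution $\rho$ is
$L_q(\rho)\coloneqq\EE_{Y\sim\rho}[L_q(Y)]$. The usual teacher forcing loss is
$L^\ar_q(\y)\coloneqq-\log p_q(\y)$. Its risk is convex in $q$ and equals
$\KL(\rho,p_q)$ up to a constant.

\subsection{Decoding-aware losses and directions}

\paragraph{Cumulant-based losses.}
Given a function $q\mapsto A_q$, called a \textbf{cumulant}, consider
\begin{equation}
L_q(\y)\coloneqq A_q-R_q(\y).
\label{eq:cumulant_loss}
\end{equation}
The choices $A_q=\max_\y R_q(\y)$ and $A_q=\log\sum_\y\exp R_q(\y)$ give
nonnegative losses, but involve all the logits. \citet[Propositions 2 and
3]{blondel2026} prove that \eqref{eq:cumulant_loss} is nonconvex and unbounded
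below for two cheap substitutes. One is the score of the greedy sequence, and the
other is
\begin{equation}
A^{\mathrm{sampling}}_q\coloneqq\EE_{Y\sim p_q}[R_q(Y)-\log p_q(Y)].
\label{eq:sampling}
\end{equation}

\paragraph{Moment matching.}
The same authors study the direction
\begin{equation}
d^\mm_q(\y)\coloneqq\EE_{Y\sim p_q}[\phi(Y)]-\phi(\y).
\label{eq:mm}
\end{equation}
They show that it is not a gradient, but that
$\langle d^\mm_q(\y),\nabla_qL^\ar_q(\y)\rangle>0$ (their Propositions 5 and 7).
They point out that this inequality need not survive a parameterization.

\section{Unboundedness of cumulant-based loss functions}
\label{sec:cumulants}

In this section, we determine when \eqref{eq:cumulant_loss} can be bounded below.
We first specify how the cumulant is computed.

\begin{definition}[Oracle]
An oracle is a randomized algorithm that knows the logits at all non-final
prefixes, adaptively reads the vectors $q(\s,\cdot)$ at a random set
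$U_q\subseteq\cS_T$ of final prefixes, and returns an integrable real random
variable $\Ahat_q$. Its cumulant is $A_q\coloneqq\EE[\Ahat_q]$ and its loss is
\eqref{eq:cumulant_loss}. It has \textbf{budget} $k$ if $|U_q|\le k$ always.
\end{definition}

A forward pass of a causal model along one sequence reveals the logits at one
final prefix. Any procedure that evaluates the model along $k$ sequences thus has
budget $k$. We do not limit its other computations.

\subsection{Arbitrary decoders}
\label{sec:decoders}

\paragraph{Sound oracles.}
We call an oracle \textbf{sound} if there is a constant $C$ such that
\[
\EE\big[(\Ahat_q-\max_\y R_q(\y))_+\big]\le C\qquad\text{for all }q\in\cQ.
\]
The maximum or the log-sum-exp of $R_q$ over any decoded set of sequences is
sound, with $C=T\log V$. So is $\log\widehat Z$, where $\widehat Z$ is a positive
unbiased estimator of $Z\coloneqq\sum_\y\exp R_q(\y)$. Indeed,
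$(\log x)_+\le x$ gives $C=1+T\log V$. This covers importance sampling and
sequential Monte Carlo. The cumulant \eqref{eq:sampling} is the case
$\widehat Z=\exp(R_q(Y))/p_q(Y)$.

\paragraph{An exact criterion.}
We say that the oracle \textbf{covers} $\rho$ at $q$ if $U_q$ and $Y\sim\rho$ can
be coupled so that $Y_{<T}\in U_q$ almost surely.

\begin{proposition}[Criterion for a bounded risk]
\label{prop:criterion}
Consider a sound oracle and any distribution $\rho$ on $\cY$.
\begin{enumerate}
\item If the oracle fails to cover $\rho$ at some $q$, then its risk tends to
$-\infty$, at least linearly, along a ray starting at $q$. The model distribution
is constant along this ray.
\item If the oracle covers $\rho$ at every $q$, then the sound oracle that makes
the same reads and returns $\max\{R_q(\y):\y_{<T}\in U_q\}$ has nonnegative risk.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{proof:criterion}.

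A decoder can therefore give a bounded risk only by visiting the prefixes that
teacher forcing would visit, even when the logits point elsewhere. Decoders that
follow the model do not have this property.

\begin{corollary}[Failure on every data distribution]
\label{cor:decoders}
Suppose that a sound oracle satisfies $\inf_q\PP(\s\in U_q)=0$ for each
$\s\in\cS_T$. Then $\inf_qL_q(\rho)=-\infty$ for every $\rho$. Moreover, the risk
lies above no affine function of $q$, so it is not convex.

The hypothesis holds for greedy decoding and for beam search of width $k<N$. For
every finite $k$, it holds for best-of-$k$, importance sampling and sequential
Monte Carlo with $k$ particles drawn from the model.
\end{corollary}
See Appendix~\ref{proof:decoders}.

The nonconvexity and unboundedness statements of \citet{blondel2026} are the
cases where $k=1$ and $\rho$ is a point mass. Adding a multiple of $L^\ar_q$ does
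not help, since $L^\ar_q$ is constant along the ray of
Proposition~\ref{prop:criterion}.

\subsection{Arbitrary estimators}
\label{sec:estimators}

An oracle that is not sound may try to compensate for the sequences it has
missed, for instance by reweighting or by extrapolating in $k$. We now allow any
such correction, whatever its variance.

\paragraph{Inflation factor.}
We say that an oracle has \textbf{inflation} at most $\sigma\ge0$ if, for some
constant $C$,
\[
A_q\le\sigma\|R_q\|_\infty+C\quad\text{for all }q\in\cQ,
\qquad\text{where }\|R_q\|_\infty\coloneqq\max_\y|R_q(\y)|.
\]
The exact maximum, the exact log-partition function and all sound oracles have
inflation at most $1$. The best achievable value is given by a linear program
over univariate real polynomials:
\begin{equation}
\sigma^\star(N,k)\coloneqq\min\Big\{\max_{j=1,\dots,N}P(j)\ :\
\deg P\le k,\ P(0)=0,\ P(1),\dots,P(N)\ge1\Big\}.
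\label{eq:lp}
\end{equation}

\begin{proposition}[Exact price of boundedness]
\label{prop:inflation}
Let $1\le k\le N$.
\begin{enumerate}
\item There is an oracle with budget $k$ and inflation at most $\sigma$ whose
loss is bounded below for every $\y$ if and only if $\sigma\ge\sigma^\star(N,k)$.
\item We have $\sigma^\star(N,k)=1$ if and only if $k=N$. In general,
\[
\frac{N}{k^2}\ \le\ \sigma^\star(N,k)\ \le\ 1+\frac{N-1}{k^2}.
\]
\item For any oracle with budget $k$ and inflation at most $\sigma$, the set
$\cD\coloneqq\{\rho:\inf_qL_q(\rho)>-\infty\}$ is empty or satisfies
\[
\sum_{\s\in\cS_T}\ \sup_{\rho\in\cD}\rho(\s)\le\sigma k^2.
\]
\end{enumerate}
\end{proposition}
Appendix~\ref{proof:inflation} contains the proof. It also shows that (i) is
unchanged if the logits are required to sum to zero at each prefix.

By (i) and (ii), \textbf{every} loss of the form \eqref{eq:cumulant_loss} with
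$\sigma k^2<V^{T-1}$ is unbounded below. Part (iii) shows that favorable data
offer little escape. Define the distribution
$\nu(\y)\propto\sup_{\rho\in\cD}\rho(\y_{<T})$, in the manner of
\citet{shtarkov1987}. It depends on the oracle alone. Every $\rho\in\cD$
satisfies $\rho\le\sigma k^2V\nu$, and hence
\[
\KL(\rho,\nu)\le\log(\sigma k^2V).
\]
The risk is thus bounded only on data that are predictable, before any training,
to within $\log(\sigma k^2V)$ nats of the optimum for the whole sequence.

\paragraph{Random budgets.}
If the budget is constrained only on average, an oracle can occasionally read
everything. The cost then appears in its second moment.

\begin{proposition}[Average budget]
\label{prop:average}
Let $0<k\le N$. Suppose that $\EE|U_q|\le k$ and
$\EE[\Ahat_q^2]^{1/2}\le\tau\|R_q\|_\infty+C$ for all $q$, and that the loss is
bounded below for every $\y$. Then $\tau\ge\sqrt{N/k}$, and this value is
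attained.
\end{proposition}
The proof is in Appendix~\ref{proof:average}.

\paragraph{Related work.}
Approximate search is known to mislead structured learning
\citep{kulesza2007,finley2008,huang2012}. \citet{lin2025} prove that no function
of a sampled subset of classes is an unbiased estimator of the softmax.
Proposition~\ref{prop:inflation} concerns the weaker goal of a bounded loss,
allows adaptive reads, and quantifies the necessary bias. Its proof uses the
polynomial method: symmetrization is due to \citet{minsky1969}, and the use of
Markov's inequality and Chebyshev polynomials follows the analysis of the OR
function by \citet{nisan1994}. What we add is the reduction, in both directions,
between bounded losses and the program \eqref{eq:lp}. Polynomials also
characterize the proper losses that can be computed from samples alone
\citep{kimpara2023}.

\section{Barrier-free loss functions}
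\label{sec:losses}

Unboundedness cannot be the obstruction for all losses. The sequence-level Brier
score $\EE_{Y\sim p_q}[p_q(Y)]-2p_q(\y)$ is bounded, can be estimated from one
rollout, and has a risk that is minimized when $p_q=\rho$. In this section, we
identify an obstruction that applies to losses of any form and any computational
cost.

\subsection{One-parameter models}

Given an initialization $q$ and data-generating logits $q^\star$, consider
\begin{equation}
q_w\coloneqq q+w(q^\star-q)\quad(w\in\RR),\qquad\rho\coloneqq p_{q^\star}.
\label{eq:line}
\end{equation}
This model is affine, well specified, and has a single parameter.

\begin{definition}[Barrier-free loss]
\label{def:barrier}
A loss is barrier-free if, for all $q,q^\star\in\cQ$, the function
$w\mapsto L_{q_w}(\rho)$ is nonincreasing on $[0,1]$.
\end{definition}

Equivalently, in every affine model containing $q^\star$, every initialization is
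joined to $q^\star$ by a continuous curve on which the risk never increases.
Indeed, the segment is such a curve. Conversely, in the model \eqref{eq:line},
any curve from $0$ to $1$ first reaches the points of $[0,1]$ in increasing
order.

A loss is \textbf{proper} if $L_{q^\star}(p_{q^\star})\le L_q(p_{q^\star})$ for
all $q,q^\star$. Every proper loss with convex or quasiconvex risks is
barrier-free. In particular, $L^\ar_q$ is barrier-free.

\paragraph{Decoding awareness creates barriers.}
A decoding-aware loss depends on logits outside the path of the ground truth.
Such a dependence can be turned into a barrier of the same height.

\begin{proposition}[Height of the barrier]
\label{prop:barrier}
Suppose that $q$ and $q'$ agree on the path of $\y$, that $L$ is continuous at
$q'$, and that $\Delta\coloneqq L_{q'}(\y)-L_q(\y)>0$. For every $\epsilon>0$,
there are $q^\star\in\cQ$ and $w_0\in(0,1)$ such that, in the model
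\eqref{eq:line},
\[
L_{q_{w_0}}(\rho)\ge L_q(\rho)+\Delta-\epsilon
\qquad\text{and}\qquad
\KL(\rho,p_{q_w})\ge-\log p_q(\y)-\epsilon\quad\text{for all }w\le w_0.
\]
\end{proposition}
See Appendix~\ref{proof:barrier}.

For example, if $q=0$, the divergence stays above $T\log V-\epsilon$ until the
barrier is crossed, although it is zero at $w=1$.

\subsection{Characterization}

A \textbf{token-level loss} is a real function $\ell(\pi,a)$ of a distribution
$\pi$ with full support on $\cV$ and a token $a$. We call it proper or
barrier-free if it has that property as a loss for sequences of length one. A
\textbf{teacher forcing loss} is a sum
\begin{equation}
L_q(\y)=\sum_{t=1}^T\ell_{\y_{<t}}\big(\pi_q(\cdot|\y_{<t}),y_t\big),
\label{eq:tf}
\end{equation}
where $(\ell_\s)_{\s\in\cS}$ are token-level losses.

\begin{proposition}[Necessity of teacher forcing]
\label{prop:characterization}
Let $L$ be any loss.
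\begin{enumerate}
\item If $L$ is barrier-free, then there are proper token-level losses $\ell_\s$
such that \eqref{eq:tf} holds for all $\y$ and Lebesgue-almost all $q$.
\item If $L$ is continuous in $q$, then it is barrier-free if and only if
\eqref{eq:tf} holds for all $\y$ and all $q$, with every $\ell_\s$ continuous and
barrier-free.
\end{enumerate}
In particular, every proper loss that is convex in $q$ is a teacher forcing loss.
\end{proposition}
The proof is in Appendix~\ref{proof:characterization}.

Definition~\ref{def:barrier} does not mention prefixes or additivity over tokens.
Both are consequences, and part (i) needs no regularity assumption. The null set
cannot be removed: for $V=2$, the zero-one loss of the first greedy token is
barrier-free even if ties are broken using off-path logits. The token-level loss
need not be the cross-entropy. For instance,
$\ell(\pi,a)=\sum_{b\ne a}\log(1+\pi(b)/\pi(a))$ is also proper and convex in the
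logits.

\paragraph{Related work.}
\citet{shao2024} propose sums of token-level proper scores as training
objectives. Proposition~\ref{prop:characterization} is a converse to that
construction. Classical characterizations of proper scores assume locality,
either at the observed outcome \citep{bernardo1979} or in a neighborhood of it,
in which case \citet{dawid2012} obtain an additive decomposition over cliques.
Here, locality is derived from an optimization property. We rely on the
representation of proper losses by concave functions
\citep{savage1971,gneiting2007}. That a loss mismatched to its link can create
local minima goes back to \citet{auer1995}. Proposition~\ref{prop:barrier}
applies to the Brier score above, and to feature-matching objectives
\citep{jelassi2026} whenever they depend on off-path logits.

\section{Decoding-aware update directions}
\label{sec:directions}

Update rules that use a stop gradient need not come from a loss. We therefore
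consider any map $(q,\y)\mapsto d_q(\y)\in\cQ$, and write
$d_q(\rho)\coloneqq\EE_{Y\sim\rho}[d_q(Y)]$.

\subsection{Convergence in function space}

We first make the descent property of \eqref{eq:mm} quantitative and extend it to
all data distributions. This is enough for convergence with one rollout per step.

\begin{proposition}[Global convergence of moment matching]
\label{prop:convergence}
Let $\rho$ be any distribution on $\cY$.
\begin{enumerate}
\item For all $q\in\cQ$,
\[
\langle d^\mm_q(\rho),\nabla_qL^\ar_q(\rho)\rangle
\ge\tfrac12\|\nabla_qL^\ar_q(\rho)\|^2+\tfrac12\|p_q-\rho\|^2.
\]
The first factor $\frac12$ cannot be replaced by a larger absolute constant.
\item Let $q_{i+1}\coloneqq q_i-\eta_i(\phi(Y'_i)-\phi(Y_i))$, with fresh samples
$Y'_i\sim p_{q_i}$ and $Y_i\sim\rho$. If the step sizes $\eta_i>0$ are
deterministic, $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^2<\infty$, then
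$\KL(\rho,p_{q_i})\to0$ almost surely, from any initialization.
\end{enumerate}
\end{proposition}
Appendix~\ref{proof:convergence} contains the proof.

\subsection{Failure in parameter space}

This guarantee can be lost by removing a single dimension from the model.

\begin{proposition}[Instability under linear constraints]
\label{prop:instability}
Let $q^\star\in\cQ$, $\rho\coloneqq p_{q^\star}$ and $1\le r<\dim\cQ$. There is a
matrix $\Phi$ with $r$ orthonormal columns such that, for
$q_\w\coloneqq q^\star+\Phi\w$, the flow $\dot\w=-\Phi^\top d^\mm_{q_\w}(\rho)$
has a linearization with a positive eigenvalue at every $\w$ with
$p_{q_\w}=\rho$. For $r=1$, this flow is exactly gradient \textbf{ascent} on
$L^\ar_{q_\w}(\rho)$.
\end{proposition}
See Appendix~\ref{proof:instability}.

Changing the direction does not restore a general guarantee, as long as it
updates off-path logits.

\begin{proposition}[Failure of all decoding-aware directions]
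\label{prop:directions}
Suppose that $d$ is continuous at $q$ and that, for some $\y$, $d_q(\y)$ has a
nonzero entry at a prefix outside the path of $\y$. Then there is $q^\star$ such
that, in the model \eqref{eq:line}, every solution of
\[
\dot w=-\langle d_{q_w}(\rho),q^\star-q\rangle,\qquad w(0)=0,
\]
satisfies $\KL(\rho,p_{q_w})>\KL(\rho,p_q)>0$ at all positive times.
\end{proposition}
The proof is in Appendix~\ref{proof:directions}.

The hypothesis holds at every $q$ for moment matching, and for scheduled sampling
\citep{bengio2015} with a positive sampling probability. It still holds after
adding any multiple of the teacher forcing gradient, which vanishes off the path.

\paragraph{Related work.}
\citet{huszar2015} showed that scheduled sampling is inconsistent.
Proposition~\ref{prop:directions} also covers directions that are consistent in
function space. A similar contrast between tabular convergence and instability
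under linear approximation is classical in temporal-difference learning
\citep{baird1995}.

\subsection{Limitations}

The results of Section~\ref{sec:cumulants} treat the model as a black box with
arbitrary logits. They do not apply to structured families in which the maximum
can be computed by dynamic programming. The oracle that attains $\sigma^\star$
shows that our bound is tight, and we do not claim that it is a useful training
objective. The negative results of Sections~\ref{sec:losses}
and~\ref{sec:directions} use worst-case affine models. They exclude guarantees
that hold for all parameterizations, but do not show that a given Transformer
meets a barrier. We do not study misspecified models or task rewards.

\section{Conclusion}

We showed that the unboundedness found by \citet{blondel2026} for two decoders is
a general phenomenon. A decoder avoids it only by covering the data at all
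logits, and an arbitrary estimator with $k$ forward passes avoids it only by
inflating the scores by about $V^{T-1}/k^2$.

Losses of other forms can be bounded and proper, and moment matching converges in
function space. However, each continuous loss or direction that uses off-path
logits fails on some well-specified one-parameter model. Among continuous losses,
those that can be descended to the true parameter on all such models are exactly
the sums of barrier-free token-level losses on ground-truth prefixes.

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

For $B\subseteq\cS_T$, we write $\ones_B\in\cQ$ for the indicator of
$B\times\cV$, and $\rho(B)\coloneqq\sum_{\s\in B}\rho(\s)$. Adding
$\lambda\ones_B$ to $q$ leaves $p_q$ unchanged. It adds $\lambda$ to $R_q(\y)$ if
$\y_{<T}\in B$, and changes no other score.

\subsection{Criterion for a bounded risk (Proof of
Proposition~\ref{prop:criterion})}
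\label{proof:criterion}

We use the following form of Hall's theorem \citep{artstein1983}. A random
element $S$ and a random subset $U$ of a finite set can be coupled so that
$S\in U$ almost surely if and only if
$\PP(S\in B)\le\PP(U\cap B\ne\emptyset)$ for all subsets $B$.

\paragraph{First claim.}
If the oracle does not cover $\rho$ at $q$, there is $B\subseteq\cS_T$ such that
the event $E\coloneqq\{U_q\cap B\ne\emptyset\}$ satisfies $\PP(E)<\rho(B)$. Let
$q'\coloneqq q+\lambda\ones_B$ with $\lambda>0$. Run the oracle on $q$ and $q'$
with the same random seed. Outside $E$, the run on $q$ reads no modified logit,
so the two runs coincide. On $E$, we use soundness and
$\max_\y R_{q'}(\y)\le\|R_q\|_\infty+\lambda$. This gives
\[
A_{q'}\le\EE|\Ahat_q|+\PP(E)\big(\|R_q\|_\infty+\lambda\big)+C.
\]
Since $\EE_{Y\sim\rho}[R_{q'}(Y)]\ge\lambda\rho(B)-\|R_q\|_\infty$, we obtain
\[
L_{q'}(\rho)\le\EE|\Ahat_q|+2\|R_q\|_\infty+C-\lambda\big(\rho(B)-\PP(E)\big).
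\]
The right-hand side tends to $-\infty$ linearly in $\lambda$.

\paragraph{Second claim.}
Under the coupling, $\max\{R_q(\y):\y_{<T}\in U_q\}\ge R_q(Y)$ almost surely.
Taking expectations shows that the risk is nonnegative. \qed

\subsection{Failure on every data distribution (Proof of
Corollary~\ref{cor:decoders})}
\label{proof:decoders}

\paragraph{Unboundedness.}
Choose $\s\in\cS_T$ with $\rho(\s)>0$, and then $q$ with
$\PP(\s\in U_q)<\rho(\s)$. The oracle does not cover $\rho$ at $q$, so
Proposition~\ref{prop:criterion} applies.

\paragraph{No affine minorant.}
The risk differs from $A_q$ by a linear function, so it suffices to treat $A_q$.
Suppose that $A_q\ge\langle\mu,q\rangle-c$ for all $q$. Soundness gives
$\langle\mu,q\rangle\le\max_\y\langle\phi(\y),q\rangle+C+c$, and rescaling $q$
removes the constants. By the separation theorem, $\mu$ lies in the convex hull
of the vectors $\phi(\y)$. Thus $\mu=\EE_{Y\sim\rho'}[\phi(Y)]$ for some
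distribution $\rho'$. Then $L_q(\rho')\ge-c$ for all $q$, a contradiction. A
finite convex function has an affine minorant, so the risk is not convex.

\paragraph{Examples.}
Fix $\s\in\cS_T$. For the sampling methods, give the first token of $\s$ the
logit $-M$ at the empty prefix, and set all other logits to zero. With
probability at least $1-ke^{-M}$, none of the $k$ particles starts with that
token, and $\s$ is never read.

For beam search, give the last token of $\s$ the logit $-1$ at the parent of
$\s$, and set all other logits to zero. Then $\s$ is strictly the worst final
prefix, both by cumulative score and by probability. The $k$ final prefixes in
the beam are selected from $V\min(k,V^{T-2})=\min(Vk,N)>k$ candidates, so $\s$ is
not selected. Greedy decoding is the case $k=1$. \qed

\subsection{Exact price of boundedness (Proof of
Proposition~\ref{prop:inflation})}
\label{proof:inflation}

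The program \eqref{eq:lp} is feasible, as $P(x)=x$ shows, and its objective is at
least $1$. Its minimum is therefore attained.

\paragraph{From an oracle to a multilinear polynomial.}
Consider an oracle with budget $k$, inflation at most $\sigma$, and
$\cD\ne\emptyset$. For $z\in\{0,1\}^{\cS_T}$ with support $B(z)$, and for
$\lambda\ge1$, define
\[
f_\lambda(z)\coloneqq A_{\lambda\ones_{B(z)}}/\lambda.
\]
For a fixed seed, the output of the oracle is computed by a decision tree that
reads at most $k$ coordinates of $z$. The indicator of each leaf is a product of
at most $k$ factors $z_\s$ or $1-z_\s$. The output is thus a multilinear
polynomial in $z$ of degree at most $k$. These polynomials form a
finite-dimensional linear space, so this space also contains $f_\lambda$.

For each $\rho\in\cD$, there is a constant $c_\rho$ such that
\[
\rho(B(z))-c_\rho/\lambda\ \le\ f_\lambda(z)\ \le\ \sigma+C/\lambda.
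\]
Also, $f_\lambda(0)=A_0/\lambda$. The family $(f_\lambda)_{\lambda\ge1}$ is
bounded, so it converges along some sequence $\lambda\to\infty$. The limit $f$ is
multilinear, has degree at most $k$, and satisfies
\begin{equation}
f(0)=0,\qquad\sup_{\rho\in\cD}\rho(B(z))\le f(z)\le\sigma
\quad\text{for all }z\in\{0,1\}^{\cS_T}.
\label{eq:f}
\end{equation}

\paragraph{Proof of (iii).}
Let $\Psi(\theta)\coloneqq f(\theta,\dots,\theta)$, a polynomial of degree at
most $k$. For $\theta\in[0,1]$, it is the mean of $f$ under independent
Bernoulli($\theta$) coordinates. Hence $0\le\Psi\le\sigma$ on $[0,1]$. Markov's
inequality states that $\max_{[-1,1]}|Q'|\le k^2\max_{[-1,1]}|Q|$ for every real
polynomial $Q$ of degree at most $k$ \citep{rivlin1990}. Applied to
$Q(x)=\Psi((1+x)/2)-\sigma/2$, it gives $\Psi'(0)\le\sigma k^2$. On the other
hand, writing $e_\s$ for the unit vectors, multilinearity and \eqref{eq:f} give
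\[
\Psi'(0)=\sum_{\s\in\cS_T}\big(f(e_\s)-f(0)\big)
\ge\sum_{\s\in\cS_T}\sup_{\rho\in\cD}\rho(\s).
\]

\paragraph{Necessity in (i).}
If the loss is bounded below for every $\y$, then $\cD$ contains all point
masses. By \eqref{eq:f}, $1\le f(z)\le\sigma$ for $z\ne0$. Let $P(j)$ be the
average of $f$ over the vectors with exactly $j$ ones. The average of a
multilinear monomial of degree $i$ is $\binom ji/\binom Ni$, so $P$ is a
polynomial of degree at most $k$. It satisfies $P(0)=0$ and $1\le P(j)\le\sigma$
for $j=1,\dots,N$. Therefore $\sigma\ge\sigma^\star(N,k)$.

If only centered logits are allowed, replace $\lambda\ones_{B(z)}$ by the logits
equal to $\lambda z_\s(1,-1,0,\dots,0)$ at each $\s\in\cS_T$ and zero elsewhere.
We still have $\|R_q\|_\infty\le\lambda$, and $R_q(\s\oplus1)=\lambda z_\s$. The
limit again satisfies $f(0)=0$ and $1\le f(z)\le\sigma$ for $z\ne0$, so the
conclusion is the same.

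\paragraph{Sufficiency in (i).}
Let $P$ be optimal in \eqref{eq:lp}. Since $P(0)=0$, we can write
$P(x)=\sum_{i=1}^kc_i\binom xi$. For $\s\in\cS_T$, let
$M_\s\coloneqq\max_aR_q(\s\oplus a)$, which is known once $\s$ has been read. Our
oracle draws a uniformly random subset $U\subseteq\cS_T$ of size $k$ and returns
\[
\Ahat_q\coloneqq\sum_{i=1}^kc_i\,\frac{\binom Ni}{\binom ki}
\sum_{B\subseteq U,\ |B|=i}\Big(\min_{\s\in B}M_\s\Big)_+.
\]
A fixed set of size $i$ is contained in $U$ with probability
$\binom ki/\binom Ni$. Let $n(\theta)$ be the number of final prefixes with
$M_\s>\theta$. Exactly $\binom{n(\theta)}i$ sets $B$ of size $i$ satisfy
$\min_{\s\in B}M_\s>\theta$. Hence
\[
A_q=\sum_{i=1}^kc_i\sum_{B\subseteq\cS_T,\ |B|=i}\Big(\min_{\s\in B}M_\s\Big)_+
=\sum_{i=1}^kc_i\int_0^\infty\binom{n(\theta)}i\,d\theta
=\int_0^\infty P(n(\theta))\,d\theta.
\]
The last integrand lies in $[1,\sigma^\star(N,k)]$ for
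$\theta<\max_\y R_q(\y)$, and is zero otherwise. Therefore
\[
\big(\max_\y R_q(\y)\big)_+\le A_q\le\sigma^\star(N,k)\big(\max_\y R_q(\y)\big)_+.
\]
The loss is nonnegative and the inflation is at most $\sigma^\star(N,k)$.

\paragraph{Proof of (ii).}
Applying (iii) to the oracle just constructed gives
$N\le\sigma^\star(N,k)k^2$.

For the upper bound, let $Q_k$ be the Chebyshev polynomial of degree $k$. It
satisfies $|Q_k|\le1$ on $[-1,1]$, $Q_k(1)=1$ and $Q_k'(1)=k^2$, and it is convex
on $[1,\infty)$. The map $\xi(x)\coloneqq(N+1-2x)/(N-1)$ sends $[1,N]$ onto
$[-1,1]$, and $\xi(0)=1+2/(N-1)$. By convexity,
$\beta\coloneqq Q_k(\xi(0))\ge1+2k^2/(N-1)$. The polynomial
\[
P(x)\coloneqq\frac{\beta-Q_k(\xi(x))}{\beta-1}
\]
vanishes at $0$. On $[1,N]$, it satisfies
$1\le P\le1+2/(\beta-1)\le1+(N-1)/k^2$.

Finally, if $\sigma^\star(N,k)=1$ and $P$ is optimal, then $P-1$ is a nonzero
polynomial with $N$ roots, so $k=N$. Conversely, for $k=N$, the polynomial
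$1-\prod_{j=1}^N(1-x/j)$ attains the value $1$. \qed

\subsection{Average budget (Proof of Proposition~\ref{prop:average})}
\label{proof:average}

Fix $\s\in\cS_T$ and let $q\coloneqq\lambda\ones_{\{\s\}}$. With a common seed,
the runs on $0$ and on $q$ coincide unless $\s\in U_0$. Boundedness of the loss
and the Cauchy--Schwarz inequality give, for some constant $c$,
\[
\lambda-c\le A_q\le\EE|\Ahat_0|+\PP(\s\in U_0)^{1/2}(\tau\lambda+C).
\]
Letting $\lambda\to\infty$ yields $\tau^2\PP(\s\in U_0)\ge1$. Summing over $\s$
gives $\tau^2k\ge N$.

For attainment, with probability $k/N$ read everything and return
$(N/k)\max_\y R_q(\y)$. Otherwise, read nothing and return $0$. Then
$\EE|U_q|=k$, $A_q=\max_\y R_q(\y)$ and
$\EE[\Ahat_q^2]\le(N/k)\|R_q\|_\infty^2$. \qed

\subsection{Height of the barrier (Proof of Proposition~\ref{prop:barrier})}
\label{proof:barrier}

Let $v\coloneqq q'-q$, which vanishes on the path of $\y$. For $\lambda>1$, set
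\begin{equation}
q^\star_\lambda\coloneqq q+\lambda v+\sqrt\lambda\,\phi(\y),
\qquad\rho_\lambda\coloneqq p_{q^\star_\lambda}.
\label{eq:construction}
\end{equation}
On the path of $\y$, these are the logits of $q$ with $\sqrt\lambda$ added to
each ground-truth token. Hence $\rho_\lambda(\y)\to1$ as $\lambda\to\infty$.

Take $w_0\coloneqq1/\lambda$. Then $q_{w_0}=q'+\phi(\y)/\sqrt\lambda\to q'$.
Since $\cY$ is finite and $L$ is continuous at $q'$,
\[
L_{q_{w_0}}(\rho_\lambda)-L_q(\rho_\lambda)\to\Delta,
\qquad
\KL(\rho_\lambda,p_{q_{w_0}})\to-\log p_{q'}(\y)=-\log p_q(\y).
\]
The function $w\mapsto\KL(\rho_\lambda,p_{q_w})$ is convex and minimized at
$w=1$, so it is nonincreasing on $(-\infty,1]$. Both claims follow for $\lambda$
large enough. \qed

\subsection{Necessity of teacher forcing (Proof of
Proposition~\ref{prop:characterization})}
\label{proof:characterization}

We use the following facts about finite concave functions on open convex sets
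\citep[Sections 10 and 23--25]{rockafellar1970}. They are locally Lipschitz, have
a supergradient everywhere, and are differentiable almost everywhere. They are
differentiable exactly where the supergradient is unique. At such a point, the
supergradients at nearby points converge to the gradient. Superdifferentials obey
the sum rule and the chain rule for linear maps.

Below, ``homogeneous'' means positively homogeneous of degree one. For such a
function, differentiability and the gradient are unchanged by rescaling the
argument. The conditional of a positive measure $m$ at $\s$ is the vector
$(m(\s\oplus a)/m(\s))_{a\in\cV}$. We call a function $H$ on $\RR_{>0}^{\cV^T}$
\textbf{path-local} if $\partial_\y H(m)=\partial_\y H(m')$ whenever $H$ is
differentiable at $m$ and $m'$, and these measures have the same conditionals on
the path of $\y$.

\begin{lemma}[Chain rule]
\label{lem:chain}
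Let $T\ge1$, and let $H\colon\RR_{>0}^{\cV^T}\to\RR$ be concave, homogeneous and
path-local. There are concave homogeneous functions
$H_\s\colon\RR_{>0}^V\to\RR$ such that
\begin{equation}
H(m)=\sum_{\s\in\cS}H_\s(B_\s m),
\qquad\text{where }B_\s m\coloneqq(m(\s\oplus a))_{a\in\cV}.
\label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $T$. The case $T=1$ is immediate, so let $T\ge2$. Write
$m(a\oplus\y')=u_a\nu_a(\y')$, where $u\in\RR_{>0}^V$ and each $\nu_a$ lies in
the open simplex over $\cV^{T-1}$. This change of coordinates is a
diffeomorphism. Let $F(u,\nu)\coloneqq H(m)$.

\emph{Separating the subtrees.}
Fix $b\in\cV$. Let $\nu'$ be obtained from $\nu$ by replacing $\nu_b$ with
another distribution $\nu'_b$, and define
\[
D(u,\nu,\nu'_b)\coloneqq F(u,\nu)-F(u,\nu').
\]
By Fubini's theorem, for almost all $(u,\nu,\nu'_b)$, $H$ is differentiable at
both corresponding measures. These measures have the same conditionals on the
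path of any $\y$ with $y_1\ne b$. The derivatives of $F$ with respect to
$(u_a,\nu_a)$ are determined by $u_a$, $\nu_a$ and the numbers $\partial_\y H$
with $y_1=a$. By path-locality, the derivatives of $D$ with respect to
$(u_a,\nu_a)$ vanish almost everywhere, for each $a\ne b$.

The function $D$ is locally Lipschitz on a product of open convex sets, so it
does not depend on these variables. It is also homogeneous in $u$. Hence
$D=u_bc_b(\nu_b,\nu'_b)$ for some function $c_b$. Let $\bar\nu$ be the uniform
distribution. Replacing $\nu_1,\dots,\nu_V$ by $\bar\nu$ one at a time gives
\[
F(u,\nu)=F(u,\bar\nu,\dots,\bar\nu)+\sum_{b\in\cV}u_bc_b(\nu_b,\bar\nu).
\]
Define $H_\varnothing(u)\coloneqq F(u,\bar\nu,\dots,\bar\nu)$ and
$G_b(u_b\nu_b)\coloneqq u_bc_b(\nu_b,\bar\nu)$. With
$m_b\coloneqq m(b\oplus\cdot)$, we have
\begin{equation}
H(m)=H_\varnothing(B_\varnothing m)+\sum_{b\in\cV}G_b(m_b).
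\label{eq:split}
\end{equation}

\emph{Checking the induction hypothesis.}
The function $H_\varnothing$ is $H$ composed with a linear map, so it is concave
and homogeneous. Since $F$ is concave in $\nu_b$, so is $c_b(\cdot,\bar\nu)$. Its
perspective $G_b$ is therefore concave and homogeneous.

Suppose that $G_b$ is differentiable at $m_b$ and $m'_b$, and that these measures
have the same conditionals on the path of $\y'\in\cV^{T-1}$. Choose a point $u$
where $H_\varnothing$ is differentiable, and rescale $m_b$ and $m'_b$ to have
mass $u_b$. For each $a\ne b$, choose $m_a=m'_a$ of mass $u_a$ at which $G_a$ is
differentiable. By \eqref{eq:split}, $H$ is differentiable at the resulting
measures $m$ and $m'$, with
\[
\partial_{b\oplus\y'}H(m)=\partial_bH_\varnothing(u)+\partial_{\y'}G_b(m_b),
\]
and likewise for $m'$. The two measures have the same conditionals on the path of
$b\oplus\y'$. It follows that
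$\partial_{\y'}G_b(m_b)=\partial_{\y'}G_b(m'_b)$, so $G_b$ is path-local.
Applying the induction hypothesis to each $G_b$ in \eqref{eq:split} gives
\eqref{eq:chain}.
\end{proof}

\paragraph{The entropy of a barrier-free loss.}
Let $L$ be barrier-free. Comparing $w=0$ with $w=1$ shows that $L$ is proper.
View $L_q$ as a vector in $\RR^\cY$, and define
\[
H(m)\coloneqq\inf_{q\in\cQ}\langle m,L_q\rangle,\qquad m\in\RR_{>0}^\cY.
\]
Let $q(m)$ be the logits given by the logarithms of the conditionals of $m$. Then
$p_{q(m)}$ is proportional to $m$, so the infimum is attained at $q(m)$. Thus $H$
is finite, concave and homogeneous. For every $q$, the linear function
$\langle\cdot,L_q\rangle$ lies above $H$ and equals it at $p_q$. Hence $L_q$ is a
supergradient of $H$ at $p_q$. If $H$ is differentiable at $p_q$, it follows that
$L_q=\nabla H(p_q)$ and that $L$ is continuous at $q$.

\paragraph{Path-locality.}
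Let $H$ be differentiable at $m$ and $m'$, with the same conditionals on the path
of $\y$. The logits $q(m)$ and $q(m')$ agree on this path, and $L$ is continuous
at both. If $L_{q(m)}(\y)\ne L_{q(m')}(\y)$, we can apply
Proposition~\ref{prop:barrier} with $\epsilon<\Delta$, taking $q'$ to be the
point with the larger loss. This contradicts Definition~\ref{def:barrier}.
Therefore $H$ is path-local, and \eqref{eq:chain} holds.

\paragraph{First claim.}
Let $\ell_\s(\pi,\cdot)$ be any supergradient of $H_\s$ at $\pi$. Concavity and
homogeneity give
\[
\langle\pi,\ell_\s(\pi,\cdot)\rangle=H_\s(\pi)
\le\langle\pi,\ell_\s(\pi',\cdot)\rangle\qquad\text{for all }\pi,\pi',
\]
so $\ell_\s$ is proper. The coordinatewise exponential is a diffeomorphism from
$\RR^V$ to $\RR_{>0}^V$. Hence, for almost all $q$, every $H_\s$ is
differentiable at $\exp q(\s,\cdot)$, and so at its positive multiples
$\pi_q(\cdot|\s)$ and $B_\s p_q$. For these $q$, differentiating \eqref{eq:chain}
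gives
\[
L_q(\y)=\partial_\y H(p_q)
=\sum_{t=1}^T\partial_{y_t}H_{\y_{<t}}\big(\pi_q(\cdot|\y_{<t})\big),
\]
which is \eqref{eq:tf}.

\paragraph{Second claim.}
Suppose that $L$ is continuous and barrier-free. The supergradient inequalities
\[
\langle m'-m,L_{q(m')}\rangle\le H(m')-H(m)\le\langle m'-m,L_{q(m)}\rangle
\]
show that $H$ is differentiable everywhere. Its superdifferential
$\sum_\s B_\s^\top\partial H_\s(B_\s m)$ is thus a single point. Each
$B_\s^\top$ is injective, and every positive vector equals $B_\s m$ for some
positive $m$. Therefore each $H_\s$ is differentiable everywhere, with a
continuous gradient. It follows that each $\ell_\s$ is continuous and that
\eqref{eq:tf} holds for all $q$.

Finally, whenever \eqref{eq:tf} holds for all $q$, the risk in the model
\eqref{eq:line} is
\[
L_{q_w}(\rho)=\sum_{\s\in\cS}\rho(\s)\sum_{a\in\cV}\pi_{q^\star}(a|\s)\,
\ell_\s\big(\pi_{q_w}(\cdot|\s),a\big).
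\]
The weights $\rho(\s)$ are positive and do not depend on $w$. If every $\ell_\s$
is barrier-free, then so is $L$. Conversely, if $L$ is barrier-free, taking $q$
and $q^\star$ to differ only at $\s$ shows that $\ell_\s$ is barrier-free.

A finite convex function is continuous, and a convex function of $w$ minimized at
$1$ is nonincreasing on $[0,1]$. This gives the last statement. \qed

\subsection{Global convergence of moment matching (Proof of
Proposition~\ref{prop:convergence})}
\label{proof:convergence}

\paragraph{Descent inequality.}
Write $d\coloneqq d^\mm_q(\rho)$, $g\coloneqq\nabla_qL^\ar_q(\rho)$ and
$\delta(\s)\coloneqq p_q(\s)-\rho(\s)$. We have
\[
d(\s,a)=\delta(\s\oplus a),\qquad
g(\s,a)=\rho(\s)\pi_q(a|\s)-\rho(\s\oplus a).
\]
Hence $(d-g)(\s,a)=\delta(\s)\pi_q(a|\s)$. Since $\|\pi_q(\cdot|\s)\|\le1$ and
$\delta(\varnothing)=0$,
\[
\|d-g\|^2\le\sum_{\s\in\cS}\delta(\s)^2=\|d\|^2-\|p_q-\rho\|^2.
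\]
Expanding the left-hand side gives the inequality.

\paragraph{Sharpness.}
Let $T=2$. Choose $q$ so that the first token is uniform and the second has a
fixed nonuniform distribution $\pi$. Let $\bar\pi(b)\coloneqq\pi(b)-1/V$. For a
small nonzero $x\in\RR^V$ whose entries sum to zero,
\[
\rho(a\oplus b)\coloneqq(1/V-x_a)\pi(b)+x_a\bar\pi(b)/\|\bar\pi\|
\]
is a distribution. We have $g(\varnothing,a)=\delta(a)=x_a$ and
$g(a,\cdot)=-x_a\bar\pi/\|\bar\pi\|$. Thus $\|g\|^2=2\|x\|^2$ and
\[
\langle d,g\rangle=\|g\|^2-\|\bar\pi\|\,\|x\|^2
=\big(1-\|\bar\pi\|/2\big)\|g\|^2.
\]
As $\pi$ approaches a point mass, $\|\bar\pi\|$ tends to $\sqrt{1-1/V}$. The
ratio is therefore arbitrarily close to $\frac12$ for large $V$.

\paragraph{Convergence.}
The Hessian of $q\mapsto\KL(\rho,p_q)$ is block diagonal. Its block at $\s$ is
the quadratic form $x\mapsto\rho(\s)\operatorname{Var}_{a\sim\pi_q(\cdot|\s)}(x_a)$.
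This is at most $(\max_ax_a-\min_ax_a)^2/4\le\|x\|^2/2$. Moreover,
$\phi(Y'_i)-\phi(Y_i)$ has conditional mean $d^\mm_{q_i}(\rho)$ and squared norm
at most $2T$. With $K_i\coloneqq\KL(\rho,p_{q_i})$, Taylor's theorem and part (i)
give
\[
\EE[K_{i+1}\mid q_0,\dots,q_i]
\le K_i-\frac{\eta_i}2\|p_{q_i}-\rho\|^2+\frac{T\eta_i^2}2.
\]
We use the theorem of \citet{robbins1971}: if nonnegative adapted sequences
satisfy $\EE[K_{i+1}\mid\mathcal F_i]\le K_i-X_i+c_i$ with $\sum_ic_i<\infty$,
then almost surely $K_i$ converges and $\sum_iX_i<\infty$. Since
$\sum_i\eta_i=\infty$, almost surely $p_{q_i}\to\rho$ along a subsequence. Along
it, $K_i\to0$. As $K_i$ converges, its limit is zero. \qed

\subsection{Instability under linear constraints (Proof of
Proposition~\ref{prop:instability})}
\label{proof:instability}

Let $\s\coloneqq(1)$. Define $h\in\cQ$ by $h(\varnothing,1)\coloneqq1$,
$h(\s,a)\coloneqq-2$ for all $a$, and zero elsewhere. Then $R_h(\y)=-1$ if
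$y_1=1$, and $R_h(\y)=0$ otherwise. The entries of $\nabla_qL^\ar_q(\rho)$ at
$\s$ sum to zero. For all $q$, we therefore have
\[
\langle d^\mm_q(\rho),h\rangle=\rho(\s)-p_q(\s)
=-\langle\nabla_qL^\ar_q(\rho),h\rangle.
\]
This proves the claim on gradient ascent, with $\Phi=h/\|h\|$.

Let $J$ be the Jacobian of $q\mapsto d^\mm_q(\rho)$ at $q^\star$. Differentiating
the first equality in the direction $h$ gives
\[
\langle Jh,h\rangle=-\kappa\|h\|^2,
\qquad\text{where }\kappa\coloneqq\rho(\s)(1-\rho(\s))/\|h\|^2>0.
\]
The orthogonal complement of $Jh+\kappa h$ thus contains $h$, and it has
dimension at least $\dim\cQ-1$. Choose an $r$-dimensional subspace of it that
contains $h$, and let the columns of $\Phi$ be an orthonormal basis of this
subspace. Then $\Phi\Phi^\top h=h$ and $\Phi^\top(Jh+\kappa h)=0$, so
\[
(-\Phi^\top J\Phi)\,\Phi^\top h=\kappa\,\Phi^\top h.
\]
Hence $\kappa$ is an eigenvalue of the linearization at $\w=0$.

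If $p_{q_\w}=\rho$, then $q_\w-q^\star$ is constant over tokens at each prefix.
Translation by such a vector leaves the map $q\mapsto d^\mm_q(\rho)$ unchanged.
The linearization at $\w$ is therefore the same as at $0$. \qed

\subsection{Failure of all decoding-aware directions (Proof of
Proposition~\ref{prop:directions})}
\label{proof:directions}

Choose $v\in\cQ$ vanishing on the path of $\y$, with
$\langle d_q(\y),v\rangle>0$. Define $q^\star_\lambda$ and $\rho_\lambda$ by
\eqref{eq:construction}. Since $\rho_\lambda(\y)\to1$,
\[
\frac1\lambda\big\langle d_q(\rho_\lambda),q^\star_\lambda-q\big\rangle
\to\langle d_q(\y),v\rangle>0.
\]
Fix $\lambda$ for which the left-hand side is positive, and set
$q^\star\coloneqq q^\star_\lambda$. By continuity of $d$ at $q$, the velocity
$\dot w$ is bounded above by a negative constant on a neighborhood of $w=0$.
Every solution started at $0$ thus becomes negative at once and can never return
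to $0$.

The function $w\mapsto\KL(\rho,p_{q_w})$ is convex and vanishes at $w=1$. It is
positive at $w=0$, because $\rho(\y)>p_q(\y)$. Its value at any $w<0$ is
therefore strictly larger than its value at $0$. \qed

\end{document}
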